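\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}

\title{High-Frequency Exponential-Utility Maximization\\
with an Unknown Hurst Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor with exponential utility trades the asset $\sigma B^H$, where
$B^H$ is a fractional Brownian motion, at $n$ equally spaced dates in $[0,1]$.
She knows only that $H\in[a,b]$ and $\sigma\in[\sigma_0,1]$, where $0<a<b<1$
and $0<\sigma_0<1$. We prove that her minimax loss of certainty equivalent,
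relative to an investor who knows the parameters, is $n^{\alpha+o(1)}$ with
$\alpha=\min\{1,\max\{1/2,\,1-2a,\,2(b-a)\}\}$. The loss is $o(n)$ if and only
if $b-a\le1/2$. For $H>a+1/2$, the best certainty equivalent of a strategy
that is no worse than cash at $(a,1)$ has order $n^{3/2+a-H}\sqrt{\log n}$
instead of $n$. We find the exact constant, which combines the interpolation
error of fractional Gaussian noise at $a$ with its prediction error at $H$.
One strategy attains this constant for all such $H$.
\end{abstract}

\section{Introduction and Main Results}

Let $B^H$ be a fractional Brownian motion with Hurst parameter $H\in(0,1)$,
that is, a centered continuous Gaussian process with $B^H_0=0$ and
$\E(B^H_t-B^H_u)^2=|t-u|^{2H}$. For $H\neq1/2$ its increments are correlated,
and continuous frictionless trading turns this correlation into arbitrage
\cite{C,R}. On a finite grid the opportunity has a finite value. Guasoni,
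Mishura and R\'asonyi \cite{GMR} computed it for a local mean--variance
criterion. Dolinsky \cite{D}, building on \cite{DZ}, showed that for
exponential utility it grows linearly in the number $n$ of trading dates.

In these works the investor knows $H$. The assumption looks harmless, since
$n$ observations determine $H$ up to an error of order $n^{-1/2}$ \cite{BF},
and under logarithmic criteria an unknown parameter typically costs a multiple
of $\log n$ \cite{Cover,Ris}. We ask what it costs under exponential utility.
The cost turns out to be a power of $n$, and it can consume the entire linear
growth. Learning an unknown drift under exponential utility is well studied
(see \cite{BGP} and its references), but we know of no earlier bound for an
unknown Hurst parameter.

The market is that of \cite{D}, with a volatility parameter added. The
horizon and the risk aversion equal one, interest is zero, and the risky asset
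is $S=\sigma B^H$. Put $x_k:=S_{k/n}-S_{(k-1)/n}$ and let $\PP_{H,\sigma}$ be
the law of $x=(x_1,\dots,x_n)$. A strategy is a vector
$\gamma=(\gamma_1,\dots,\gamma_n)$ in which $\gamma_k$ is a Borel function of
$x_1,\dots,x_{k-1}$. We write $\mathcal A_n$ for the set of strategies. The
gains and the certainty equivalent of $\gamma$, and the value with known
parameters, are
\[
V^\gamma_k:=\sum_{j\le k}\gamma_jx_j,\qquad
J_n(\gamma;H,\sigma):=-\log\E_{H,\sigma}\bigl[e^{-V^\gamma_n}\bigr],\qquad
G_n(H):=\sup_{\gamma\in\mathcal A_n}J_n(\gamma;H,\sigma).
\]
By scaling, $G_n(H)$ does not depend on $\sigma$.

\subsection{Spectral Density and the Value with Known Parameters}

Set $s:=\sigma n^{-H}$. Under $\PP_{H,\sigma}$ the vector $X:=x/s$ is
fractional Gaussian noise. Its covariance matrix is
$\Gamma^H_n=(\rho_H(j-k))_{j,k\le n}$, where
$\rho_H(k)=\frac12(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H})$, and its spectral density
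is
\begin{equation}\label{f}
f_H(\lambda)=2\Gamma(2H+1)\sin(\pi H)(1-\cos\lambda)
\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-1-2H}.
\end{equation}
Let $\Lambda^H_n:=(\Gamma^H_n)^{-1}$, and define
\[
\nu_H:=\exp\Bigl(\frac1{2\pi}\int_{-\pi}^{\pi}\log f_H\,d\lambda\Bigr),
\qquad
v_H:=\Bigl(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\lambda}{f_H}\Bigr)^{-1}.
\]
These are the conditional variances of one term of the two-sided noise given
all earlier terms and given all other terms, respectively. By
\cite[Corollary~1.3(I)]{DZ} and \cite[Theorem~1.1]{D},
\begin{equation}\label{G}
G_n(H)=\frac12\log\Bigl(\det\Gamma^H_n\prod_{k=1}^n(\Lambda^H_n)_{kk}\Bigr),
\qquad
\frac{G_n(H)}n\longrightarrow r_H:=\frac12\log\frac{\nu_H}{v_H}.
\end{equation}
For $H\ne1/2$ the function $f_H$ is not constant, so $r_H>0$.

\subsection{Main Results}

Fix $0<a<b<1$ and $0<\sigma_0<1$. The minimax regret is
\[
\mathcal R_n:=\inf_{\gamma\in\mathcal A_n}\
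\sup_{H\in[a,b],\ \sigma\in[\sigma_0,1]}
\bigl(G_n(H)-J_n(\gamma;H,\sigma)\bigr).
\]

\begin{theorem}\label{thm1}
We have
\begin{equation}\label{exponent}
\lim_{n\to\infty}\frac{\log\mathcal R_n}{\log n}
=\min\Bigl\{1,\ \max\Bigl\{\frac12,\ 1-2a,\ 2(b-a)\Bigr\}\Bigr\}.
\end{equation}
Moreover, $\mathcal R_n=o(n)$ if and only if $b-a\le1/2$.
\end{theorem}

All four regimes occur. For $[a,b]=[0.4,0.6]$, $[0.1,0.2]$, $[0.5,0.85]$ and
$[0.1,0.7]$, the exponents are $0.5$, $0.8$, $0.7$ and $1$.

\subsection{Growth beyond the Threshold}

We next determine what can still be earned when the linear rate is out of
reach. For $H>a$ put
\[
\kappa(a,H):=\frac43\sqrt{\frac{(H-a)(1-\nu_H)}{\pi v_a}}.
\]

\begin{theorem}\label{thm2}
Let $0<a<1/2$, and suppose that $\gamma^n\in\mathcal A_n$ satisfy
$\liminf_n J_n(\gamma^n;a,1)/(n\log n)\ge0$. Then, for every $H\in(a+1/2,1)$
and $\sigma\in(0,1]$,
\[
\limsup_{n\to\infty}
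\frac{J_n(\gamma^n;H,\sigma)}{n^{3/2+a-H}\sqrt{\log n}}\le\sigma\kappa(a,H).
\]
\end{theorem}

The hypothesis concerns a single alternative model. It holds whenever
$\gamma^n$ is no worse than cash in that model. The next theorem also allows
$a=0$, with the convention $v_0:=1$.

\begin{theorem}\label{thm3}
For $a\in[0,1)$ there are strategies $\widehat\gamma^n\in\mathcal A_n$,
depending only on $a$ and $n$, with the following properties.
\begin{enumerate}
\item[(i)] $G_n(H)-J_n(\widehat\gamma^n;H,\sigma)=o(n)$, uniformly on compact
subsets of $\{(H,\sigma)\in(0,1)\times(0,1]:a\le H\le a+1/2\}$.
\item[(ii)] For every $H\in(a+1/2,1)$ and $\sigma\in(0,1]$,
\[
\liminf_{n\to\infty}
\frac{J_n(\widehat\gamma^n;H,\sigma)}{n^{3/2+a-H}\sqrt{\log n}}
\ge\sigma\kappa(a,H).
\]
\end{enumerate}
\end{theorem}

For $0<a<1/2$, part (i) shows that $\widehat\gamma^n$ satisfies the hypothesis
of Theorem~\ref{thm2}. Hence the ratio in (ii) converges to
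$\sigma\kappa(a,H)$, and this constant is optimal.

The case $a=0$ describes an investor who knows only that $\sigma\le1$. She can
earn the full amount $nr_H+o(n)$ for every $H\le1/2$, together with
$n^{3/2-H+o(1)}$ for every $H>1/2$. Letting $a\downarrow0$ in
Theorem~\ref{thm2} shows that no sequence with the first property has a larger
exponent than $3/2-H$.

The proofs use several known devices. The two-model argument behind
Theorem~\ref{thm2} is in the spirit of the constrained risk inequality of
Brown and Low \cite{BL}. The cost of position limits is estimated with
Talagrand's coupling \cite{T}. Prediction with expert advice \cite{CBL}
supplies the method for combining strategies, and also the idea of bounding
regret from below by feeding the learner pure noise.

\section{Proof of the Main Results}\label{sec2}

Throughout, $n$ is large and $(H,\sigma)$ ranges over a compact subset of
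$(0,1)\times(0,\infty)$. Positive constants $c,C$ may depend on this set, on
$a$, and on a fixed $\varepsilon>0$ when one appears. We often write
$\Gamma,\Lambda$ for $\Gamma^H_n,\Lambda^H_n$, and $\Lambda_{[k]}$ for the
upper left $k\times k$ block of $\Lambda$. The $\ell^p$ norm is $|\cdot|_p$,
the operator norm is $\|\cdot\|$, and $(\nabla y)_k:=y_k-y_{k-1}$ with
$y_0:=0$.

\subsection{Estimates for the Precision Matrix}

The variance of $X_k$ given the other coordinates is $1/\Lambda_{kk}$, and
$\nu_{H,k}:=\Var(X_k\mid X_1,\dots,X_{k-1})$ decreases to $\nu_H$. Therefore
\[
1\le\Lambda_{kk}\le1/v_H,\qquad |\Lambda_{jk}|\le1/v_H,\qquad
\nu_H^k\le\det\Gamma^H_k\le1,\qquad 0\le G_n(H)\le Cn.
\]
By \eqref{f}, $f_H(\lambda)\asymp|\lambda|^{1-2H}$ on $[-\pi,\pi]$. It follows
that
\begin{equation}\label{norms}
\|\Gamma\|\le Cn^{(2H-1)^+},\qquad \|\Lambda\|\le Cn^{(1-2H)^+},\qquad
\|\nabla\Gamma\nabla^\top\|\le C.
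\end{equation}
For the first two bounds, write
$y^\top\Gamma y=\frac1{2\pi}\int|\widehat y|^2f_H$ for a unit vector $y$,
split the integral at $|\lambda|=1/n$, and use $|\widehat y|^2\le n$. The third
bound holds because $(1-\cos\lambda)f_H$ is bounded.

Let $g_k(y):=-\sum_{j<k}\Lambda_{kj}y_j$ be the optimal strategy of \cite{DZ}
in standardized units. Let $p$ and $q$ be the densities of $P:=N(0,\Gamma)$
and $Q:=\bigotimes_kN(0,1/\Lambda_{kk})$. Expanding $y^\top\Lambda y$ gives
\begin{equation}\label{identity}
p(y)\exp\Bigl(-\sum_kg_k(y)y_k\Bigr)=e^{-G_n(H)}q(y).
\end{equation}
Hence $e^{G_n-J_n}=\int\exp(\sum_k(g_k-s\gamma_k)y_k)\,dQ$, where $\gamma$ is
evaluated at $x=sy$. Integrate out $y_n,y_{n-1},\dots$ in turn. The integration
in $y_j$ produces the factor $\exp((g_j-s\gamma_j)^2/(2\Lambda_{jj}))\ge1$.
Thus, for $0\le k<n$,
\begin{equation}\label{partial}
e^{G_n(H)-J_n(\gamma;H,\sigma)}\ge\int_{\R^k}
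\exp\Bigl(\frac{(g_{k+1}-s\gamma_{k+1})^2}{2\Lambda_{k+1,k+1}}
-V^\gamma_k-\frac12y^\top\Lambda_{[k]}y\Bigr)
\prod_{j\le k}\sqrt{\frac{\Lambda_{jj}}{2\pi}}\;dy .
\end{equation}

The first lemma is a quantitative form of the projection argument in the proof
of \cite[Theorem~1.2]{D}. Let $c^H_r$ be the Fourier coefficients of $1/f_H$.

\begin{lemma}\label{lem:prec}
Put $t_{j,m}:=\Var(\sum_{k>m}\Lambda_{jk}X_k)$.
\begin{enumerate}
\item[(i)] For all $j,m$ we have $t_{j,m}\le C$.
\item[(ii)] If $1\le\ell<j\le n-\ell$, $m\ge j+\ell$ and $|r|\le\ell$, then
$t_{j,m}$, $1/v_H-\Lambda_{jj}$ and $|\Lambda_{j,j+r}-c^H_r|^2$ are all at most
$C\ell^{-3H/2}$.
\item[(iii)] For $\varepsilon>0$ and all $j$ we have
$\sum_k\Lambda_{jk}^2\le Cn^{(1-4H)^++\varepsilon}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\|\cdot\|_f$ be the norm of $L^2(f_H\,d\lambda/2\pi)$. Since
$\Lambda\Gamma=I$, the polynomial $F:=\sum_r\Lambda_{j,j+r}e^{ir\lambda}$ is
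the orthogonal projection of $1/f_H$ onto the frequencies $1-j,\dots,n-j$.
Also, $\|F\|_f^2=\Lambda_{jj}$ and $\|1/f_H\|_f^2=1/v_H$. The weights $f_H$
have uniformly bounded $A_2$ characteristic. By \cite[Theorem~1]{HMW}, the
Fourier projections onto half-lines of frequencies are therefore uniformly
bounded in $\|\cdot\|_f$. This gives (i).

For (ii), let $\delta:=\ell^{-3/4}$ and
$\phi:=(1-\chi(\lambda/\delta))/f_H$ on $[-\pi,\pi]$. Here $\chi$ is a smooth
cutoff which equals one on $[-1/2,1/2]$ and vanishes off $[-1,1]$. Then
$\|1/f_H-\phi\|_f^2\le C\delta^{2H}$. By \eqref{f}, the $i$th derivative of
$1/f_H$ is $O(|\lambda|^{2H-1-i})$, so $|\phi^{(7)}|\le C\delta^{-8}$.
Jackson's theorem gives a trigonometric polynomial $T$ of degree at most $\ell$
with $|\phi-T|\le C\ell^{-7}\delta^{-8}=C/\ell$. Consequently,
\[
\|1/f_H-F\|_f^2+\|F-T\|_f^2=\|1/f_H-T\|_f^2\le C\ell^{-3H/2}.
\]
The first term equals $1/v_H-\Lambda_{jj}$. By Cauchy--Schwarz, it also bounds
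$v_H|\Lambda_{j,j+r}-c_r^H|^2$. Projecting $F-T$ onto the frequencies above
$m-j$ gives the bound on $t_{j,m}$.

For $H\ge1/2$, (iii) follows from \eqref{norms}. For $H<1/2$, the numbers
$-\rho_H(k)$, $k\ne0$, are positive and sum to one. They define a random walk
with characteristic function $1-f_H$ and Green function $(c^H_r)$. The matrix
$\Lambda$ is the Green function of this walk killed outside $\{1,\dots,n\}$,
so $0\le\Lambda_{jk}\le c^H_{k-j}$. Take $\varepsilon$ small and put
$1/z:=\min\{2H,1/2\}-\varepsilon/2$. Then $1/f_H$ is bounded in $L^{z/(z-1)}$,
so $|c^H|_z\le C$ by the Hausdorff--Young inequality. H\"older's inequality
gives $\sum_k\Lambda_{jk}^2\le Cn^{1-2/z}$, which is (iii).
\end{proof}

\subsection{Lower Bounds on the Regret}

A moderate regret at $(a,1)$ restricts the positions that can be held in every
smoother model.

\begin{lemma}\label{lem:cap}
Fix $0<a<H<1$ and $\sigma\in(0,1]$, and put $\Delta:=H-a$. There is $c_0>0$
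with the following property. If $G_n(a)-J_n(\gamma;a,1)\le R$, $m\le n$ and
$m\log n+R\le c_0n^{2\Delta}$, then $V^\gamma_m$ is
$\PP_{H,\sigma}$-integrable and
\[
\E_{H,\sigma}[V^\gamma_m]\le
\sigma\kappa(a,H)\,m^{3/2}n^{-\Delta}\sqrt{\log n}+Cmn^{-\Delta}\sqrt{m+R}.
\]
\end{lemma}

\begin{proof}
In this proof $\Lambda$ and $g_k$ belong to the parameter $a$, whereas
$\E=\E_{H,\sigma}$ and $X=x/s$. Let $y:=n^ax=\sigma n^{-\Delta}X$ and
$Z_k:=\frac12\sum_{i,j<k}\Lambda_{ij}y_iy_j$. Cauchy--Schwarz for the form
$\Lambda$ gives $g_k(y)^2\le2\Lambda_{kk}Z_k$. Moreover, $\E Z_k\le Ck$ by
\eqref{norms}. Indeed, if $a\le1/2$ we use
$\E Z_k\le n^{-2\Delta}\|\Gamma^H_n\|k/v_a$, and if $a>1/2$ we use
$\E Z_k\le\|\Lambda\|k$.

Apply \eqref{partial} at $(a,1)$ with $k-1$ in place of $k$, and change
variables from $y$ to $X$. The Jacobian is $(\sigma n^{-\Delta})^{k-1}$, and
the density of $(X_1,\dots,X_{k-1})$ is at most $(2\pi\nu_H)^{-(k-1)/2}$. We
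obtain $\E e^{W_k}\le1$, where
\[
W_k:=\frac{(g_k(y)-n^{-a}\gamma_k)^2}{2\Lambda_{kk}}
-V^\gamma_{k-1}-Z_k-R-(k-1)\Delta\log n-Ck.
\]
In particular, $\E W_k^+\le1$. Solving for $\gamma_k$ and using
$\Lambda_{kk}\le1/v_a$ yields
\begin{equation}\label{cap}
|\gamma_k|\le n^a\sqrt{\frac{2\Delta(k-1)\log n}{v_a}}+n^aY_k,
\qquad \E Y_k^2\le C\bigl(k+R+\E|V^\gamma_{k-1}|\bigr),
\end{equation}
where $Y_k:=C(k+R+Z_k+|V^\gamma_{k-1}|+W_k^+)^{1/2}$.

We claim that $\E\gamma_k^2\le n^{2H}$ for $k\le m$. If this holds before time
$k$, then $\E|V^\gamma_{k-1}|\le k$. Hence \eqref{cap} gives
$\E\gamma_k^2\le Cn^{2a}(m\log n+R)\le Cc_0n^{2H}$, and the claim follows by
induction when $c_0$ is small. Thus $\E Y_k^2\le C(m+R)$ for $k\le m$.

Finally, let $\widehat X_k:=\E[X_k\mid X_1,\dots,X_{k-1}]$. Then
$\E V_m^\gamma=s\sum_{k\le m}\E[\gamma_k\widehat X_k]$, with
$\E\widehat X_k^2\le1$ and $\E|\widehat X_k|\le\sqrt{2(1-\nu_H)/\pi}$. It
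remains to insert \eqref{cap} and to use
$\sum_{k\le m}\sqrt{k-1}\le\frac23m^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Since $2(H-a)>1$, Lemma~\ref{lem:cap} applies with $m=n$ and $R=o(n\log n)$.
Jensen's inequality gives
$J_n(\gamma^n;H,\sigma)\le\E_{H,\sigma}V_n^{\gamma^n}$, and the result follows.
\end{proof}

\begin{lemma}\label{lem:far}
If $H\in(a,b]$, $H\neq1/2$ and $H-a\le1/2$, then
$\mathcal R_n\ge cn^{2(H-a)}/\log n$, where $c>0$ may depend on $H$.
\end{lemma}

\begin{proof}
Let $K:=n^{2(H-a)}/\log n$, and suppose that $\gamma$ has regret at most $K$ at
$(a,1)$. Put $m:=\lfloor\delta K\rfloor$, where $0<\delta<c_0$ is fixed. By
Lemma~\ref{lem:cap}, $\E_{H,1}V^\gamma_m\le m(\kappa(a,H)\sqrt\delta+o(1))$.

Now apply \eqref{partial} at $(H,1)$ with $k=m$. Drop the square, write the
integral as an expectation under $N(0,\Gamma^H_m)$, and use Jensen's
inequality. Since $(\Lambda^H_n)_{jj}\ge(\Lambda^H_m)_{jj}$, we get
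\[
G_n(H)-J_n(\gamma;H,1)\ge G_m(H)-\E_{H,1}V^\gamma_m
-\tfrac12\bigl(\tr(\Lambda_{[m]}\Gamma^H_m)-m\bigr).
\]
The identity $\Lambda\Gamma=I$ and Lemma~\ref{lem:prec} give
\[
\bigl|\tr(\Lambda_{[m]}\Gamma^H_m)-m\bigr|
=\Bigl|\sum_{j\le m}\Cov\Bigl(X_j,\sum_{k>m}\Lambda_{jk}X_k\Bigr)\Bigr|
\le\sum_{j\le m}\sqrt{t_{j,m}}=o(m).
\]
By \eqref{G}, the regret at $(H,1)$ is at least $mr_H/2$ if $\delta$ is small.
\end{proof}

The other two exponents in \eqref{exponent} come from pairs of nearby models.
Set $\beta:=\max\{1/2,1-2a\}$.

\begin{lemma}\label{lem:near}
We have $\mathcal R_n\ge cn^\beta/\log n$.
\end{lemma}

\begin{proof}
Put $A^H:=v_H\Lambda^H_n$. The functions $v_a/f_a$ and $v_b/f_b$ behave
differently at zero, so they differ in some Fourier coefficient. By
Lemma~\ref{lem:prec}(ii), the Hilbert--Schmidt norm
$\|A^a-A^b\|_{\rm HS}$ is at least $c\sqrt n$. Next,
$\mathbf 1^\top\Gamma^a_n\mathbf 1=n^{2a}$ implies
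$\|\Lambda^a_n\|\ge n^{1-2a}$. If $a<1/2$, then
$\|\Lambda^b_n\|=o(n^{1-2a})$ by \eqref{norms}. In all cases, therefore,
$\|A^a-A^b\|_{\rm HS}\ge cn^\beta$.

Divide $[a,b]$ into $\lceil C\log n\rceil$ equal intervals. The endpoints
$H,H'$ of one of them satisfy
$\|A^H-A^{H'}\|_{\rm HS}\ge cn^\beta/\log n$. Since $v_H$ is continuous in $H$
and $\sigma_0<1$, for large $C$ there are $\sigma,\sigma'\in[\sigma_0,1]$ with
$\sigma n^{-H}\sqrt{v_H}=\sigma'n^{-H'}\sqrt{v_{H'}}=:t$. Let $\E_0$ denote
expectation when $z:=x/t$ is standard Gaussian. By \eqref{G},
\[
e^{G_n(H)-J_n(\gamma;H,\sigma)}=\E_0\bigl[e^{\psi_H-V^\gamma_n}\bigr],\qquad
\psi_H:=\frac12\sum_k\log A^H_{kk}-\frac12z^\top(A^H-I)z,
\]
and the same holds for $(H',\sigma')$.

Suppose that both regrets are at most $R<\infty$. Then $(V_n^\gamma)^-$ is
integrable under $\E_0$. A martingale transform whose terminal value has an
integrable negative part is a martingale \cite{JS}, so $\E_0V^\gamma_n=0$. By
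Jensen's inequality,
\[
R+\log2\ge\E_0\max\{\psi_H,\psi_{H'}\}
=\tfrac12\E_0[\psi_H+\psi_{H'}]+\tfrac12\E_0|\psi_H-\psi_{H'}|.
\]
The $L^1$ and $L^2$ norms of Gaussian polynomials of degree two are comparable,
with universal constants \cite{J}. Since
$\Var_0(\psi_H-\psi_{H'})=\frac12\|A^H-A^{H'}\|_{\rm HS}^2$, the last term is
at least $cn^\beta/\log n$. On the other hand, Lemma~\ref{lem:prec}(ii) gives
\[
|\E_0\psi_H|\le C\sum_k(1-A^H_{kk})^2\le C\sum_{\ell\le n}\ell^{-3a}
=o(n^\beta/\log n),
\]
and likewise for $H'$.
\end{proof}

\subsection{Trading under Position Limits}

For deterministic limits $\theta\in[0,\infty)^n$ and a seminorm $\Psi$ on
$\R^n$, define
\begin{equation}\label{limited}
G_n^{\theta,\Psi}(H):=\max_{|\pi_k|\le\theta_k}\
-\log\E_P\exp\Bigl(\Psi(X)-\sum_k\pi_kX_k\Bigr),
\end{equation}
where $\pi$ is predictable. The maximum is attained, because the expectation is
a continuous convex function of $\pi$ on a closed bounded convex subset of
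$L^2(P)$.

\begin{lemma}\label{lem:limits}
The following estimates hold uniformly for $H$ in compact sets.
\begin{enumerate}
\item[(i)] If $\theta_k\ge L_n$ for all but $o(n)$ indices, where
$L_n\to\infty$, then $G_n(H)-G_n^{\theta,0}(H)=o(n)$.
\item[(ii)] Let $\theta_k=\vartheta:=n^{(1/2-2H)^++\varepsilon}$ for all $k$,
and let $\Psi(y)=\vartheta(\log n)^2|y|_2+B|y|_\infty$ with $B\ge0$. Then
\[
G_n(H)-G_n^{\theta,\Psi}(H)\le C(\vartheta\sqrt n+\vartheta^2+B^2)(\log n)^{12}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A coupling inequality.}
Let $\pi$ be optimal in \eqref{limited}. Let $M$ be the probability measure
with $dM/dP$ proportional to $\exp(\Psi(X)-\sum\pi_kX_k)$, and put
$\mu_k:=\E_M[X_k\mid X_1,\dots,X_{k-1}]$. Differentiating at $\pi$ in the
direction of $(\theta_k\operatorname{sgn}\mu_k)-\pi$ gives
$\E_M\sum\pi_kX_k\ge\E_M\sum\theta_k|\mu_k|$. Let $\Lambda^d$ be the diagonal
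part of $\Lambda$, and let $\KL$ denote relative entropy. Using
\eqref{identity}, we find
\begin{align*}
G_n^{\theta,\Psi}
&=\KL(M|P)+\E_M\Bigl[\sum\pi_kX_k-\Psi(X)\Bigr]\\
&\ge G_n+\KL(M|Q)+\E_M\Bigl[\tfrac12X^\top(\Lambda-\Lambda^d)X
+\sum\theta_k|\mu_k|-\Psi(X)\Bigr].
\end{align*}

Take $\xi\sim Q$ and construct $X\sim M$ recursively, letting $X_k$ be the
increasing function of $\xi_k$ that has the required conditional law. Since $M$
has a positive density, $X$ and $\xi$ generate the same filtration. Put
$w:=X-\xi$, so that $\mu_k=\E[w_k\mid\xi_1,\dots,\xi_{k-1}]$. Talagrand's
inequality \cite{T} states that the increasing coupling of $N(0,v)$ with a law
$\eta$ has mean square distance at most $2v\KL(\eta|N(0,v))$. Together with
the chain rule, it gives $\KL(M|Q)\ge\frac12\E[w^\top\Lambda^dw]$. Moreover,
$\E[\xi^\top(\Lambda-\Lambda^d)\xi]=0$, and $\E[w_k\xi_j]=0$ for $j>k$.
Expanding the quadratic form, we arrive at
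\begin{equation}\label{coupling}
G_n^{\theta,\Psi}-G_n\ge\E\Bigl[\frac12w^\top\Lambda w
+\sum_k\bigl(\theta_k|\mu_k|-g_k(\xi)\mu_k\bigr)-\Psi(\xi+w)\Bigr].
\end{equation}

\emph{Proof of (i).}
Fix $\ell$ and let $g^\ell_k:=-\sum_{k-\ell\le j<k}\Lambda_{kj}\xi_j$. Let
$\bar g_k$ be its truncation to $[-\theta_k,\theta_k]$, and put
$\eta':=g(\xi)-g^\ell$, $\eta'':=g^\ell-\bar g$ and $\eta:=\eta'+\eta''$. Then
$\theta_k|\mu_k|-g_k(\xi)\mu_k\ge-\eta_k\mu_k$ and
$\E[\eta_k\mu_k]=\E[\eta_kw_k]$. Completing the square in \eqref{coupling}
gives
\[
G_n-G_n^{\theta,0}\le\tfrac12\E[\eta^\top\Gamma\eta]
\le\E[\eta'^\top\Gamma\eta']+\E[\eta''^\top\Gamma\eta''].
\]
The first term on the right equals $\sum_jt_{j,j+\ell}/\Lambda_{jj}$, which is
at most $Cn\ell^{-3H/2}+C\ell$. The variables $\eta''_k$ are centered, and
$\eta''_j,\eta''_k$ are independent when $|j-k|\ge\ell$. So the second term is
at most $2\ell\sum_k\E(\eta_k'')^2$. This is $o(n)$, because $g^\ell_k$ is
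Gaussian with variance at most $C\ell$. Divide by $n$, and let $n\to\infty$ and
then $\ell\to\infty$.

\emph{Proof of (ii).}
Put $\mathcal E:=\E[w^\top\Lambda w]$. From $\Gamma_{kk}=1$ and \eqref{norms},
\[
\E|w|_\infty^2\le\mathcal E,\qquad \E|w|_2^2\le n\mathcal E,\qquad
\E|\nabla w|_2^2\le C\mathcal E.
\]
Since $\mu_k$ predicts $w_k$ at least as well as $w_{k-1}$ does, we have
$\E|w-\mu|_2^2\le C\mathcal E$, and hence $\E|\nabla\mu|_2^2\le C\mathcal E$.
Comparing $\mu$ with its backward moving average of length $j$ gives
$|\mu|_2\le j^{-1/2}|\mu|_1+j|\nabla\mu|_2$. With
$j=\lceil4(\log n)^4\rceil$, it follows that
\[
\E\Psi(w)\le\tfrac12\vartheta\,\E|\mu|_1
+C\bigl(\vartheta(\log n)^6+B\bigr)\sqrt{\mathcal E}.
\]
By Lemma~\ref{lem:prec}(iii), $\Var g_k(\xi)\le C\vartheta^2n^{-\varepsilon}$.
Hence $\zeta_k:=(|g_k(\xi)|-\vartheta/2)^+$ satisfies $n\E|\zeta|_2^2\le C$,
and
\[
\E\sum_kg_k(\xi)\mu_k\le\tfrac12\vartheta\,\E|\mu|_1+\E\sum_k\zeta_k|\mu_k|
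\le\tfrac12\vartheta\,\E|\mu|_1+C\sqrt{\mathcal E}.
\]
Finally, $\E\Psi(\xi)\le\vartheta\sqrt n(\log n)^2+CB\sqrt{\log n}$. Insert
these three bounds in \eqref{coupling}. The terms in $\E|\mu|_1$ cancel, and
minimizing over $\mathcal E\ge0$ proves (ii).
\end{proof}

\subsection{Combining Strategies}

Part (i) of the next lemma is the polynomially weighted forecaster of
\cite[Section~2.1]{CBL}. Part (ii) is a version, for unbounded gains, of
prediction with small loss \cite{KP}. We include proofs because the increments
here are unbounded.

\begin{lemma}\label{lem:experts}
(i) Consider at most $N$ strategies $\gamma^i$, where $N\ge3$, with
$|\gamma^i_k|\le u_k$ for possibly random $u_k$. There is a strategy $\gamma$
with $|\gamma_k|\le u_k$ such that, on every path and for every $k$,
\[
V_k^\gamma\ge\max_iV_k^{\gamma^i}-5\Bigl(\log N\sum_{j\le k}u_j^2x_j^2\Bigr)^{1/2}.
\]
(ii) There are Borel functions $\lambda_k(y_1,\dots,y_{k-1})\in[0,1]$ such
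that, for all $y\in\R^n$,
\[
\sum_k\lambda_ky_k\ge\max\Bigl\{-C(1+|y|_\infty)\log n,\
\sum_ky_k-C(1+|y|_2)\log n\Bigr\}.
\]
\end{lemma}

\begin{proof}
(i) Let $z:=2\log N$ and $Z_k^i:=V_k^{\gamma^i}-V^\gamma_k$. Define $\gamma_k$
as the average of the $\gamma_k^i$ with weights proportional to
$((Z^i_{k-1})^+)^{z-1}$, using equal weights if all of these vanish. Then
$d:=Z_k-Z_{k-1}$ is orthogonal to the gradient of $|\cdot|_z^2$ at
$Z_{k-1}^+$. The smoothness of $|\cdot|_z^2$ gives
\[
|Z_k^+|_z^2\le|Z_{k-1}^++d|_z^2\le|Z_{k-1}^+|_z^2+(z-1)|d|_z^2
\le|Z_{k-1}^+|_z^2+8e(\log N)u_k^2x_k^2 .
\]
Summing over time proves (i).

(ii) Let $T_k$ be the least power of two that is at least
$2+2(\sum_{j<k}y_j^2)^{1/2}$. An epoch is a maximal interval of indices on
which $T_k$ has a constant value $T$. In each epoch, start an account at
$W=T/n$, choose $\lambda_k=\min\{1,W/T\}$, and then add $\lambda_ky_k$ to $W$.

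Set aside the last step of the epoch. Over the other steps
$\sum y_k^2\le T^2/4$, so $|\lambda_ky_k|\le W/2$ and $W$ stays positive. Let
$F(W):=T\log(W/T)$ for $W\le T$, and $F(W):=W-T$ otherwise. Then
$F'(W)=1/\lambda_k$, and $F'$ is Lipschitz on $[W/2,\infty)$ with constant
$4T/W^2$. Hence
\[
F(W+\lambda_ky_k)\ge F(W)+y_k-2y_k^2/T.
\]
Since $F(T/n)=-T\log n$ and $F(W)\le W-T$, the gain over these steps is at
least $\max\{-T/n,\ \sum y_k-T\log n\}$.

The sum of $T$ over the epochs is at most $8(1+|y|_2)\le8\sqrt n(1+|y|_\infty)$.
At a last step $k<n$ we have $|y_k|\le\min\{|y|_\infty,T_{k+1}\}$, and these
$T_{k+1}$ are distinct powers of two not exceeding $4\sqrt n(1+|y|_\infty)$. So
the sum of $|y_k|$ over all last steps is at most $C(1+|y|_\infty)\log n$. Both
bounds follow.
\end{proof}

We shall use one strategy for each point of the grid
\[
\mathcal G_n:=\bigl((a+n^{-6}\mathbb Z_+)\cap(0,1)\bigr)
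\times\bigl(n^{-2}\mathbb Z\cap(0,2]\bigr).
\]
Given $H\ge a$ and $\sigma\le1$, let $H'$ be the largest grid value not
exceeding $H$. Let $\sigma'$ be the least grid value not below
$\sigma(1+1/n)$, and put $s':=\sigma'n^{-H'}$. We call $(H',\sigma')$ the
neighbor of $(H,\sigma)$. Then
\begin{equation}\label{grid}
1+\frac1n\le\frac{s'}s\le1+\frac Cn,\qquad
\PP_{H,\sigma}\le C\,\PP_{H',\sigma'},\qquad |G_n(H)-G_n(H')|\le C.
\end{equation}
Indeed, $\|\Gamma^H_n-\Gamma^{H'}_n\|\le Cn^{-3}\log n$ and
$\|\Lambda^H_n\|\le Cn$. Hence
$(1-1/n)\Gamma_n^H\le\Gamma_n^{H'}\le(1+1/n)\Gamma_n^H$, which gives the last
bound by \eqref{G}. It also gives
$s^2\Gamma_n^H\le s'^2\Gamma_n^{H'}\le(1+C/n)s^2\Gamma_n^H$, so the ratio of
the densities is at most $(1+C/n)^{n/2}$.

\begin{proof}[Proof of Theorem~\ref{thm1}]
\emph{Lower bound.}
Combine Lemma~\ref{lem:near} with Lemma~\ref{lem:far}, taking $H\neq1/2$
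arbitrarily close to $\min\{b,a+1/2\}$.

\emph{Upper bound.}
The zero strategy gives $\mathcal R_n\le Cn$. Fix $\varepsilon>0$ and put
$U:=\sigma_0^{-1}n^{\max\{b,1/2-a\}+\varepsilon}$. Consider the points
$i=(H',\sigma')\in\mathcal G_n$ with $H'\le b$ and $\sigma'\ge\sigma_0$. For
each of them, let $\vartheta_i$ and $\Psi_i$ be as in
Lemma~\ref{lem:limits}(ii) at $H'$, with $B=B_i:=Us'(\log n)^3$. Let $\pi^i$ be
an optimizer in \eqref{limited}, and set $\gamma^i(x):=\pi^i(x/s')/s'$. The
positions of $\gamma^i$ are bounded by $u_i:=\vartheta_i/s'\in[1/2,U]$.

Sort these strategies into $O(\log n)$ groups according to the dyadic interval
that contains $u_i$. Combine each group by Lemma~\ref{lem:experts}(i). Multiply
the resulting strategy by the factors of Lemma~\ref{lem:experts}(ii), applied
to its one-period gains. Let $\gamma$ be the sum over the groups; adding
strategies with small losses is an idea from \cite{Cut}. For a given $i$, use
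the second bound in (ii) for its own group and the first bound for the others.
This gives, on every path,
\[
V_n^\gamma\ge V_n^{\gamma^i}-Cu_i|x|_2\log n-C(1+U|x|_\infty)(\log n)^2
\ge V_n^{\gamma^i}-\Psi_i(x/s')-C(\log n)^2.
\]
Take for $i$ the neighbor of $(H,\sigma)$. By \eqref{grid} and
Lemma~\ref{lem:limits}(ii),
\[
G_n(H)-J_n(\gamma;H,\sigma)
\le C(\vartheta_i\sqrt n+\vartheta_i^2+B_i^2)(\log n)^{12}.
\]
Here $\vartheta_i\le n^{\beta-1/2+\varepsilon}$ and
$B_i^2\le Cn^{\max\{2(b-a),1-4a\}+2\varepsilon}(\log n)^6$. Thus
$\mathcal R_n\le n^{\max\{\beta,2(b-a)\}+3\varepsilon}$ for large $n$, and
\eqref{exponent} follows.

\emph{The threshold.}
Suppose that $b-a>1/2$. Strategies with maximal regret $O(n)$ earn at most
$o(n)$ at $(b,1)$ by Theorem~\ref{thm2}, so
$\liminf_n\mathcal R_n/n\ge r_b>0$. If $b-a\le1/2$, then $\mathcal R_n=o(n)$ by
Theorem~\ref{thm3}(i), which is proved next.
\end{proof}

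\section{Adaptive Trading: Construction and Asymptotic Optimality}

The strategy estimates the size of the increments and then trades within a
limit modeled on \eqref{cap}. If the estimate is contradicted, it hedges its
last position for a few periods and stops.

\begin{proof}[Proof of Theorem~\ref{thm3}]
Put
\[
\ell:=\lceil\sqrt{\log\log n}\,\rceil,\qquad m:=\lceil n/\ell\rceil,\qquad
L:=(\log n)^{1/10}.
\]
Unless stated otherwise, probabilities refer to $\PP_{H,\sigma}$ with $H\ge a$
and $\sigma\le1$.

\emph{The hedge.}
For $a>0$, let $(h_j)_{|j|\le\ell}$ minimize $\Var(\sum h_jX_j)$ subject to
$h_0=1$, for fractional Gaussian noise with parameter $a$. Let $\bar v$ be the
minimum. The vector $h/\bar v$ is the middle row of $\Lambda^a_{2\ell+1}$, so
$|h_j|\le C$ and $\bar v\to v_a$. For $a=0$, put $h_j:=\mathbf 1_{\{j=0\}}$ and
$\bar v:=1$. In both cases $I_k:=\sum_{|j|\le\ell}h_jx_{k+j}$ satisfies
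\begin{equation}\label{hedge}
\Var I_k\le C\ell^2s^2,\qquad
\Var I_k\le\bar v\,n^{H-a}s^2\le\bar v\,n^{-a}s .
\end{equation}
For the second bound with $a>0$, note that
$|\partial_H\rho_H(j)|\le C\ell^3$ for $|j|\le2\ell$. Hence
$s^{-2}\Var I_k\le\bar v+C\ell^5(H-a)\le\bar v(1+(H-a)\log n)$.

\emph{The strategy.}
For $t>0$ and $m<k\le n-\ell$, define
\[
u_k(t):=\min\Bigl\{\frac{L^2}t,\
n^a\Bigl(\frac{2(1-1/\ell)k}{\bar v}
\max\Bigl\{\log\frac{n^{-a}}t,\frac{\log n}3\Bigr\}\Bigr)^{1/2}\Bigr\},
\]
and put $u_k(t):=0$ for all other $k$. These functions are nonincreasing in
$t$. For $i=(H',\sigma')\in\mathcal G_n$, let $\gamma^i$ maximize
$J_n(\cdot\,;H',\sigma')$ subject to $|\gamma_k|\le u_k(Ls')$. The maximum is
$G^i:=G_n^{\theta,0}(H')$, where $\theta_k:=s'u_k(Ls')$. Define
\[
D_k(x):=\sum_{j\le k}\Bigl((\nabla x)_j^2+\frac{(\log n)^2}nx_j^2\Bigr),\qquad
\widehat s:=\sqrt{D_m/m}.
\]
Let $\tau$ be the first $k\in(m,n-\ell]$ with $D_k>nL^4\widehat s^{\,2}$, and
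let $\tau:=\infty$ if there is none. On the null set $\{\widehat s=0\}$ we do
not trade.

Truncate each $(1-1/\ell)\gamma_k^i$ to $[-u_k(\widehat s),u_k(\widehat s)]$.
Combine these strategies and the zero strategy by
Lemma~\ref{lem:experts}(i), and call the result $\widetilde\gamma$. Finally,
set
\[
\widehat\gamma_k:=\widetilde\gamma_k\quad(k\le\tau),\qquad
\widehat\gamma_{\tau+j}:=h_j\widetilde\gamma_\tau\quad(1\le j\le\ell),\qquad
\widehat\gamma_k:=0\quad(k>\tau+\ell).
\]
Write $V:=V_n^{\widehat\gamma}$.

\emph{The good event.}
Let $\Omega_n:=\{s/L\le\widehat s\le Ls,\ D_n\le nL^2s^2\}$. On this event
$\tau=\infty$. The map $\nabla$ preserves volume, and the density of
$(X_1,\dots,X_k)$ is at most $C^k$. Bounding the volume of a Euclidean ball, we
obtain, for all $y\in\R^n$ and $t>0$,
\begin{equation}\label{ball}
\PP\bigl(D_k(x+y)\le kt^2s^2\bigr)\le(Ct)^k .
\end{equation}
By \eqref{norms}, $D_k/s^2$ is a quadratic form with bounded eigenvalues in $k$
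standard Gaussian variables. Hence $\PP(D_k>kL^2s^2)\le e^{-ckL^2}$. Since
$\log L\ge c\ell^2$, we conclude that
\begin{equation}\label{good}
\PP(\Omega_n^c)\le(C/L)^m+2e^{-cmL^2}\le e^{-cn\ell}.
\end{equation}

\emph{Losses outside the good event.}
We claim that
\begin{equation}\label{bad}
\E\bigl[e^{-V}\mathbf 1_{\Omega_n^c}\bigr]\le e^{-cn\ell}.
\end{equation}
For $m\le k\le n-\ell$ with $k<\tau$, we have
$(\sum_{j\le k}x_j^2)^{1/2}\le nL^2\widehat s/\log n$. Also,
$u_j(\widehat s)\le L^2/\widehat s$ for all $j$. Comparison with the zero
strategy therefore gives $V_k^{\widetilde\gamma}\ge-CnL^4/\sqrt{\log n}\ge-n$.
The same two bounds give
$|\widetilde\gamma_\tau\sum_{j<0}h_jx_{\tau+j}|\le n$ when $\tau<\infty$. Thus
\[
-V\le n\ \text{ on }\{\tau=\infty\},\qquad
-V\le2n+u_k(\widehat s)|I_k|\ \text{ on }\{\tau=k\}.
\]
By \eqref{good}, the event $\{\tau=\infty\}$ contributes at most
$e^{n-cn\ell}$ to \eqref{bad}. On $\{\tau=k,\ \widehat s>sn^{-1/3}\}$ we have
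$u_k(\widehat s)\le L^2n^{1/3}/s$. By Cauchy--Schwarz, \eqref{good} and the
first bound in \eqref{hedge}, this event contributes at most $e^{3n-cn\ell}$.

It remains to treat the events
\[
\Omega_{k,z}:=\{\tau=k,\ se^{-z-1}<\widehat s\le se^{-z}\},\qquad
z\in\tfrac13\log n+\mathbb Z_+.
\]
Let $\varrho:=n^{-a}/s\ge1$. On $\Omega_{k,z}$ we have $u_k(\widehat s)\le u$,
where $u^2:=2(1-1/\ell)kn^{2a}(z+1+\log\varrho)/\bar v$. The second bound in
\eqref{hedge} gives
\[
\tfrac12u^2\Var I_k\le(1-1/\ell)k\,\frac{z+1+\log\varrho}{\varrho}
\le(1-1/\ell)k(z+1).
\]
On the same event, $D_{k-1}\le(k-1)\ell L^4e^{-2z}s^2$. Exponential tilting by
$\pm uI_k$ only shifts the mean of $x$, and \eqref{ball} is uniform in the
shift. Since $C\sqrt\ell\le L$, it follows that
\[
\E\bigl[e^{u|I_k|}\mathbf 1_{\Omega_{k,z}}\bigr]
\le2e^{(1-1/\ell)k(z+1)}(L^3e^{-z})^{k-1}
\le2e^{-kz/\ell+k+z+3k\log L}\le2e^{-kz/(2\ell)} .
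\]
The sum of these bounds over $z$ and $k>m$ is at most
$\exp(-cn(\log n)/\ell^2)$. This proves \eqref{bad}.

\emph{Gains on the good event.}
Let $i$ be the neighbor of $(H,\sigma)$. On $\Omega_n$ we have
$\widehat s\le Ls'$, so the truncation does not alter $(1-1/\ell)\gamma^i$.
Moreover, on $\Omega_n$,
\[
su_k(\widehat s)\le\omega:=\min\{L^3,\ Cn^{1/2+a-H}\sqrt{\log n}\}.
\]
Hence $V\ge(1-1/\ell)V_n^{\gamma^i}-C\omega\sqrt{\log n}\,|X|_2$ there.
Gaussian concentration \cite[Chapter~5]{BLM} gives
$\log\E e^{t|X|_2}\le t\sqrt n+t^2\|\Gamma\|/2$ for $t\ge0$. By H\"older's
inequality with exponents $\ell/(\ell-1)$ and $\ell$, and by \eqref{grid},
\[
\log\E\bigl[e^{-V}\mathbf 1_{\Omega_n}\bigr]\le-(1-1/\ell)G^i+C
+C\omega\sqrt{n\log n}+C\ell\omega^2n^{(2H-1)^+}\log n .
\]
Since $0\le G^i\le Cn$, the term \eqref{bad} is negligible. We obtain,
uniformly on compact sets,
\begin{equation}\label{oracle}
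J_n(\widehat\gamma;H,\sigma)\ge(1-1/\ell)G^i-o\bigl(n\min\{1,\omega\}\bigr).
\end{equation}

\emph{The case $H\le a+1/2$.}
For $m<k\le n-\ell$, the second term in the minimum defining $s'u_k(Ls')$ is at
least $c\sqrt{(\log n)/\ell}\ge L$. So $\theta_k=L$ for all but $o(n)$ indices.
Part (i) now follows from \eqref{oracle}, \eqref{grid} and
Lemma~\ref{lem:limits}(i).

\emph{The case $H>a+1/2$.}
Here, uniformly in $m<k\le n-\ell$,
\begin{equation}\label{theta}
\theta_k=(1+o(1))\,\sigma n^{a-H}\sqrt{2(H-a)k(\log n)/v_a},
\end{equation}
and $\bar\theta:=\max_k\theta_k\to0$. We work with the standardized noise of
parameter $H'$. Write $X_k=\widehat X_k+e_k$, where $\widehat X_k$ is the
one-step forecast and the innovations $e_k$ are independent with variances at
most one. We bound $G^i$ from below with
$\pi_k=\theta_k\operatorname{sgn}\widehat X_k$, a long--short form of the
binary rule of \cite{D}. Put $F:=\sum\theta_k|\widehat X_k|$, so that
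$\sum\pi_kX_k=F+\sum\pi_ke_k$. Successive conditioning gives
$\E e^{-2\sum\pi_ke_k}\le e^{2n\bar\theta^2}$. By Cauchy--Schwarz,
\[
G^i\ge-\tfrac12\log\E e^{-2F}-n\bar\theta^2 .
\]

Long memory makes a direct concentration bound for $F$ too weak, so we first
remove the large eigenvalues. The covariance matrix $\Sigma$ of $\widehat X$
satisfies $\Sigma\le2\Gamma+2I$. For $A>0$, represent $\widehat X$ in law as
$Y+Y'$, where $Y,Y'$ are independent centered Gaussian vectors with covariances
$\min\{\Sigma,A\}$ and $(\Sigma-A)^+$, defined by spectral calculus. The matrix
$\Sigma-A$ is dominated by the Toeplitz matrix with symbol
$(2f_{H'}+2-A)^+$. Hence $\E|Y'|_2^2\le n\delta_A$, where $\delta_A\to0$ as
$A\to\infty$, uniformly in $n$.

Given $Y'$, the variable $F$ is a Lipschitz function of a standard Gaussian
vector, with constant $\bar\theta\sqrt{An}$. By the symmetry of $Y$, its
conditional mean is at least
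$\sum\theta_k\E|Y_k|\ge\E F-n\bar\theta\sqrt{\delta_A}$. Gaussian concentration
now yields
\[
G^i\ge\E F-n\bar\theta\sqrt{\delta_A}-(A+1)n\bar\theta^2 .
\]
Letting $n\to\infty$ and then $A\to\infty$ gives $G^i\ge\E F-o(n\bar\theta)$.

Finally, $\E|\widehat X_k|=\sqrt{2(1-\nu_{H',k})/\pi}$. For fixed $j\le k$ we
have $\nu_{H',k}\le\nu_{H',j}\to\nu_{H,j}$, and $\nu_{H,j}\downarrow\nu_H$ as
$j\to\infty$. Summing \eqref{theta}, we get
\[
\E F\ge(\sigma\kappa(a,H)-o(1))\,n^{3/2+a-H}\sqrt{\log n}.
\]
Together with \eqref{oracle}, this proves (ii).
\end{proof}

\section{Discussion of the Two Obstructions}

Accurate estimation does not remove the cost of ignorance, because expected
exponential utility is determined by atypical paths. The proofs show two ways
in which this happens.

The first is local. By \eqref{identity}, the paths that determine the optimal
utility look like white noise whatever the value of $H$. Nearby models can
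share these paths while calling for different positions. The investor then pays
for the fluctuations of the difference between their gains. This produces the
exponents $1/2$ and $1-2a$.

The second is global. Under the parameter $a$, a run of $k$ increments of size
$n^{-H}$ has probability roughly $n^{-(H-a)k}$. That probability can offset the
risk of a position only up to the level in \eqref{cap}. For $H-a\le1/2$, this
level reaches the natural size $n^H$ after about $n^{2(H-a)}/\log n$ periods.
For $H-a>1/2$ it never does, and trading at the limit in the direction of the
forecast is optimal to leading order. The limit involves $v_a$ because a
position can be hedged with later increments. The profit involves $\nu_H$
because a forecast uses only earlier ones.

Theorem~\ref{thm1} identifies the exponent of the regret but not its
logarithmic factors. The local lower bound uses $\sigma_0<1$, and we do not
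claim it for a known volatility. Theorems~\ref{thm2} and~\ref{thm3},
Lemma~\ref{lem:far} and the threshold $b-a=1/2$ all apply when $\sigma=1$ is
known, which is exactly the model of \cite{D}.

\end{document}
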